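# Strategies with few observables: the mean square error of quantum state determination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the determination of a state $\tau$ of a $d$-level system from $n$ von Neumann measurements on individual copies, using $m$ observables which may be tailored to $\tau$. Let $E_m(\tau)/n$ be the smallest mean square Hilbert–Schmidt error of an unbiased linear reconstruction of all $d^2-1$ parameters. For invertible $\tau$ this is the optimal Cramér–Rao error. We show that the minimal number of observables forces $E_{d+1}(\tau)\ge d^2/2$ at every state, and that the constant $1/2$ is best possible. One further observable lowers the error to $2(d-1)$ at pure states.

For states of rank $r$ with fixed non-zero eigenvalues and $d\to\infty$, the error with $d+r$ observables is of order $d^2$. With $d+r+1$ observables it is of order $d$ and asymptotically optimal. For all $d$, $\tau$ and $k\ge0$, we determine $E_{d+1+k}(\tau)$ in terms of the spectrum of $\tau$, up to universal constant factors in the error and in $k$.

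## 1 Introduction

This paper is concerned with the number of different observables that an efficient determination of a quantum state requires. In dimension $d\ge2$, an observable provides at most $d-1$ independent probabilities, so at least $d+1$ observables are needed. We call a strategy with $d+1$ observables *minimal*. How good can a minimal strategy be if it is adjusted to the state, and how much is gained by each further observable?

Wootters and Fields [2] studied minimal strategies on the average over all states and singled out the mutually unbiased bases. Roy and Scott [3] extended this analysis to larger families, again without adjustment to the state. A complete set of mutually unbiased bases, used equally often, has mean square error $(d+1)(d-\mathrm{Tr}\,\tau^2)/n$ [3, 4].

Embacher and Narnhofer [1] let the strategy depend on $\tau$. For $d=2$ they found that three observables always suffice for a best strategy. In higher dimensions, the smallest mean square error they obtained is, in our normalization,

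$$\frac1n\Big(\sqrt{1-\mathrm{Tr}\,\tau^2}+\sqrt{d(d-1)}\Big)^2. \tag{1.1}$$

They asked whether it can be improved, and suggested that accuracy $\epsilon$ requires $n\sim(d/\epsilon)^2$ measurements.

For unrestricted measurements on individual copies, the standard lower bound is that of Gill and Massar [5], whose approximate attainability is discussed in [6]. Zhu [4] showed that overcomplete measurements, notably the covariant one, can substantially outperform fixed minimal ones at states of high purity. If the rank is known to be small, few bases suffice. Li et al. [7] attain the optimum for the pure state model at a given state with two bases, and random bases for models of known rank are analyzed in [8, 9]. These works do not give lower bounds for the full model with a prescribed number of observables adjusted to the state.

We prove such bounds and construct strategies that match them. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\tau$, with eigenvectors $e_i$, and put

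$$T_k=\sum_{i>k}\lambda_i,\qquad r_{\rm eff}=(\mathrm{Tr}\sqrt\tau\,)^2\in[1,d].$$

With $E_m$ defined as in the abstract, we find $E_{d+1}(\tau)\ge d^2/2$ for every state. Thus the law $n\sim(d/\epsilon)^2$ holds state by state for minimal strategies. For pure states it fails as soon as there are $d+2$ observables. For states of fixed rank $r$ and fixed non-zero eigenvalues, it first fails at $d+r+1$. In general,

$$\frac1{24}\big(d\,r_{\rm eff}+d^2\,T_{2k}\big)\;\le\;E_{d+1+k}(\tau)\;\le\;C\big(d\,r_{\rm eff}+d^2\,T_{\lfloor k/11\rfloor}\big). \tag{1.2}$$

Here and below, $C$ and the constants implied by $O(\cdot)$ are universal. The term $d\,r_{\rm eff}$ is of Gill–Massar type. The new element is the dependence on the number of observables.

As in [1], the results concern the limit of large $n$ at a fixed state, without prior knowledge of the rank. We end with remarks on their scope and on generalized measurements.

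## 2 The error of a strategy

A *strategy* consists of $m$ orthonormal bases, with one-dimensional projections $P_{\beta a}$, and of weights $w_\beta>0$ summing to $1$. Basis $\beta$ is measured $nw_\beta$ times. Repeated bases are allowed. Degenerate observables need not be considered, since refining them loses nothing. We write $p_{\beta a}=\mathrm{Tr}(\tau P_{\beta a})$. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\mathcal B_0$ denotes the space of traceless hermitean operators.

A *reconstruction* is a family of hermitean operators $D_{\beta a}$ such that

$$X=\sum_{\beta,a}\mathrm{Tr}(XP_{\beta a})\,D_{\beta a}\qquad\text{for all hermitean }X. \tag{2.1}$$

If one exists, the bases are called *complete*. Inserting the observed frequencies into (2.1) gives an unbiased estimate of $\tau$. Its mean square error is $\Delta(\tau)/n$, where

$$\Delta(\tau)=\sum_\beta\frac{c_\beta^2}{w_\beta},\qquad c_\beta^2=\sum_ap_{\beta a}\|D_{\beta a}\|^2-\Big\|\sum_ap_{\beta a}D_{\beta a}\Big\|^2 . \tag{2.2}$$

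For a fixed strategy and reconstruction, $\Delta$ is continuous and concave in $\tau$. We define $E_m(\tau)$ as the infimum of $\Delta(\tau)$ over all strategies with $m$ bases and all reconstructions. Optimizing the weights gives

$$\sqrt{E_m(\tau)}=\inf\sum_\beta c_\beta . \tag{2.3}$$

**Relation to the Fisher information**

Call $\tau$ *regular* for the strategy if all $p_{\beta a}>0$. The Fisher operator $F$ on $\mathcal B_0$ is then defined by

$$\mathrm{Tr}\big(X\,F(X)\big)=\sum_{\beta,a}w_\beta\frac{\mathrm{Tr}(XP_{\beta a})^2}{p_{\beta a}} .$$

Let $J$ be the compression of $F$ to a subspace of $\mathcal B_0$. For $X,Z$ in this subspace, put $z_\beta(a)=\mathrm{Tr}(ZD_{\beta a})$. Since $\sum_a\mathrm{Tr}(XP_{\beta a})=0$, equation (2.1) and the Cauchy–Schwarz inequality give

$$\mathrm{Tr}(ZX)^2\le\mathrm{Tr}\big(X\,J(X)\big)\sum_\beta\frac{\mathrm{Var}\,z_\beta}{w_\beta}.$$

Taking $X=J^{-1}Z$ and summing over an orthonormal basis of elements $Z$, we obtain the Cramér–Rao inequality

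$$\Delta(\tau)\ge\mathrm{Tr}\,J^{-1}. \tag{2.4}$$

For $J=F$, equality is attained by $D_{\beta a}=w_\beta[\tau+F^{-1}(P_{\beta a}-\mathbf 1/d)/p_{\beta a}]$; see also [4]. The operator $\mathcal M$ of [1] equals $nF/2$. Hence, for invertible $\tau$, the best "distance oriented" value of $\mathrm{Tr}\,\mathcal M^{-1}$ with $m$ observables is $2E_m(\tau)/n$.

Two consequences of continuity will be used. A lower bound on $E_m$ that is continuous in $\tau$ need only be proved for invertible states. An upper bound at a singular state holds, up to an arbitrarily small addition, for all states sufficiently close to it.

**A bound for any number of observables**

The following argument is a variant of that in [5]. Let $\tau$ be invertible, and put

$$F_{ij}=\sum_{\beta,a}w_\beta\,\frac{\langle e_i|P_{\beta a}|e_i\rangle\langle e_j|P_{\beta a}|e_j\rangle}{p_{\beta a}},\qquad\text{so that}\qquad\sum_i\lambda_iF_{ij}=1 .$$

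For $i<j$, consider the two unit vectors of $\mathcal B_0$ belonging to the real and imaginary parts of the entry $(i,j)$. Their Fisher informations add up to $2F_{ij}$, so together they contribute at least $2/F_{ij}$ to $\mathrm{Tr}\,F^{-1}$. The Cauchy–Schwarz inequality, applied for each $j$, yields

$$E_m(\tau)\ge2\sum_{j=2}^{d}\Big(\sum_{i<j}\sqrt{\lambda_i}\Big)^2\ge\frac{d\,r_{\rm eff}}4 . \tag{2.5}$$

In the last step we used $\sum_{i<j}\sqrt{\lambda_i}\ge\frac{j-1}{d}\mathrm{Tr}\sqrt\tau$. The same proof applies to any generalized measurement (POVM) on individual copies, after splitting its effects into operators of rank one.

## 3 Redundancy of a strategy in general

Fix a complete strategy with $m=d+1+k$ bases, a reconstruction, and a regular state $\tau$. The strategy provides $k(d-1)$ more probabilities than there are parameters. We distribute this surplus among the observables by means of the leverages of regression analysis [10].

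It is essential to remove one parameter first. Choose a hermitean operator $Y$ that is not a multiple of $\mathbf 1$, and let

$$\mathcal B_Y=\{X\in\mathcal B_0:\ \mathrm{Tr}(XY)=0\},\qquad\dim\mathcal B_Y=d^2-2 .$$

This raises the surplus by only one, but it allows us to control observables that nearly commute with $\tau$.

Let $V_\beta$ be the space of real functions of the outcome $a$, modulo constants, with squared norm $\mathrm{Var}\,o$ under the distribution $p_{\beta a}$. Its dimension is $d-1$. Let $\sigma_\beta o$ be the orthogonal projection of $\sum_ao_aP_{\beta a}$ onto $\mathcal B_Y$. The adjoint $\sigma_\beta^*$ sends $X$ to the function $a\mapsto\mathrm{Tr}(XP_{\beta a})/p_{\beta a}$. Therefore the compression of $F$ to $\mathcal B_Y$ is

$$J=\sum_\beta w_\beta\,\sigma_\beta\sigma_\beta^* .$$

We define

$$K_\beta=w_\beta\sigma_\beta^*J^{-1},\qquad\gamma_\beta=\|K_\beta\|,\qquad L_\beta=K_\beta\sigma_\beta,\qquad\ell_\beta=\mathrm{Tr}(1-L_\beta).$$

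Since $\sum_\beta\gamma_\beta^2/w_\beta=\mathrm{Tr}\,J^{-1}$, inequality (2.4) implies

$$\sqrt{\Delta(\tau)}\ge\sum_\beta\gamma_\beta . \tag{3.1}$$

From $w_\beta\sigma_\beta\sigma_\beta^*\le J$ we get $0\le L_\beta\le1$. Moreover, $\sum_\beta\mathrm{Tr}\,L_\beta=d^2-2$. The *redundancies* $\ell_\beta$ thus satisfy

$$\ell_\beta\ge0,\qquad\sum_\beta\ell_\beta=k(d-1)+1 . \tag{3.2}$$

It remains to show that $\gamma_\beta$ can be small only if $\ell_\beta$ is large. We consider one basis and drop the index $\beta$. Let $\iota:\mathbb R^d\to V$ be the quotient map, where $\mathbb R^d$ has its Euclidean norm. Then

$$\iota^*\iota=\Sigma:=\mathrm{diag}(p)-pp^T .$$

Suppose that $G$ is a positive definite matrix with $\|\sigma\iota o\|^2\le o^TGo$ for all $o$. Then $\sigma\iota G^{-1/2}$ is a contraction, and consequently

$$\gamma^2\ge\|K\sigma\iota G^{-1/2}\|^2=\mathrm{Tr}(L^2\Gamma),\qquad\Gamma=\iota G^{-1}\iota^* . \tag{3.3}$$

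The eigenvalues of $\Gamma$ are the $d-1$ non-zero eigenvalues of $G^{-1}\Sigma$.

## 4 Lower bounds

**a.) Minimal strategies**

Let $k=0$. By concavity, it suffices to bound $\Delta$ at pure states. By continuity, we may take the pure state $\tau$ to be regular.

We choose $Y=\tau$. Since $\tau$ is a unit vector orthogonal to $\mathcal B_Y$,

$$\|\sigma\iota o\|^2\le\sum_ao_a^2-\Big(\sum_ap_ao_a\Big)^2 .$$

Hence we may take $G=1-pp^T$. Put $s_j=\sum_ap_a^j$. Then $s_2<1$ and $G^{-1}=1+pp^T/(1-s_2)$, so

$$\mathrm{Tr}\,\Gamma=1-s_2+\frac{s_3-s_2^2}{1-s_2}=\frac12+\frac{1-3s_2+2s_3}{2(1-s_2)} .$$

The last numerator is the probability that three independent outcomes are all different. Therefore $\mathrm{Tr}\,\Gamma\ge1/2$.

Every eigenvalue of $L_\beta$ is at least $\max(0,1-\ell_\beta)$. Thus (3.3) gives $\gamma_\beta\ge(1-\ell_\beta)/\sqrt2$. By (3.2), the $d+1$ redundancies add up to $1$, so that $\sum_\beta\gamma_\beta\ge d/\sqrt2$. With (3.1), we have proved:

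**Theorem 1.** *For every $d\ge2$ and every state $\tau$,*

$$E_{d+1}(\tau)\ge\frac{d^2}{2}.$$

In particular, whenever a complete set of mutually unbiased bases exists, no minimal strategy beats it at any state by more than a factor $2(1+1/d)$.

**b.) Strategies with additional observables**

Now let $k\ge0$, let $\tau$ be invertible, and fix an integer $R$ with $k<R\le d-1$. We choose for $Y$ the projection $\Pi$ onto the span of $e_1,\dots,e_R$.

For one basis, order the outcomes so that $p_1\ge\dots\ge p_d$, and put

$$\varepsilon=\sum_{a>R}p_a,\qquad\theta=\max(0,1-\ell/R).$$

Ky Fan's inequality gives $\varepsilon\ge T_R$. Fewer than $R$ eigenvalues of $1-L$ exceed $\ell/R$. Hence $L\ge\theta$ on an invariant subspace $W\subset V$ of codimension at most $R-1$. We derive two estimates from this.

First, use (3.3) with $G=1$. By interlacing, the $j$-th largest eigenvalue of $\Sigma$ is at least $p_{j+1}$. The compression of $\Gamma$ to $W$ therefore has trace at least $\sum_{j=R}^{d-1}p_{j+1}$, and so

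$$\gamma^2\ge\theta^2\varepsilon . \tag{4.1}$$

Second, suppose that $\varepsilon<\lambda_R$, and let $Q=\sum_{a\le R}P_a$. The projections $Q$ and $\Pi$ have equal rank, and $\tau\ge\lambda_R\Pi$. Thus

$$\tfrac12\|Q-\Pi\|^2=\mathrm{Tr}\,Q(\mathbf 1-\Pi)=\mathrm{Tr}\,\Pi(\mathbf 1-Q)\le\varepsilon/\lambda_R .$$

In particular, $p_a\ge\lambda_R\mathrm{Tr}(P_a\Pi)\ge\lambda_R-\varepsilon$ for $a\le R$.

A function $o$ supported on $\{1,\dots,R\}$ can be written there as $\alpha+o'$, where $\alpha$ is constant and $\sum_{a\le R}p_ao'_a=0$. Since $\Pi\perp\mathcal B_Y$, we have

$$\|\sigma o\|^2\le\Big(|\alpha|\sqrt{2\varepsilon/\lambda_R}+|o'|\Big)^2\le3\big(\alpha^2\varepsilon/\lambda_R+|o'|^2\big),$$

where $|o'|$ is the Euclidean norm. On the other hand,

$$\mathrm{Var}\,o=\alpha^2\varepsilon(1-\varepsilon)+\sum_{a\le R}p_a{o'_a}^2\ge(\lambda_R-\varepsilon)\big(\alpha^2\varepsilon/\lambda_R+|o'|^2\big).$$

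Because $R<d$, these functions form an $R$-dimensional subspace of $V$. It contains a non-zero element $o$ of $W$, for which $\theta^2\mathrm{Var}\,o\le\mathrm{Var}(Lo)\le\gamma^2\|\sigma o\|^2$. We conclude that

$$\gamma^2\ge\theta^2(\lambda_R-\varepsilon)/3 . \tag{4.2}$$

This is trivially true also when $\varepsilon\ge\lambda_R$.

Adding $2/5$ of (4.1) and $3/5$ of (4.2) gives

$$\gamma^2\ge\theta^2(\lambda_R+\varepsilon)/5\ge\theta^2\,T_{R-1}/5 .$$

Finally, (3.2) implies

$$\sum_\beta\theta_\beta\ge d+1+k-\frac{k(d-1)+1}{R}\ge d\Big(1-\frac kR\Big).$$

Inserting both estimates into (3.1), we obtain:

**Theorem 2.** *For every state $\tau$ and all integers $0\le k<R\le d-1$,*

$$E_{d+1+k}(\tau)\ge\frac{d^2}{5}\Big(1-\frac kR\Big)^2\,T_{R-1}.$$

## 5 Building blocks in arbitrary dimension

Our strategies require $N+1$ complete bases with error $O(N^2)$ in subspaces of arbitrary dimension $N$. If $N$ is a prime power, mutually unbiased bases would do. In this auxiliary section we remove that restriction.

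**Star bases**

Let $v,g_1,\dots,g_h$ be orthonormal. Let $(O_{aj})_{a,j=0}^h$ be a real orthogonal matrix with $O_{a0}=(h+1)^{-1/2}$. We call the vectors

$$f_a=O_{a0}\,v+\sum_{j\ge1}O_{aj}\,g_j$$

a *star* with centre $v$ and leaves $g_j$. Bases of this kind appear in [7]. Orthogonality of the columns gives, for $j\ge1$,

$$\frac{\sqrt{h+1}}2\sum_aO_{aj}\langle f_a|X|f_a\rangle=\mathrm{Re}\langle g_j|X|v\rangle+\mathrm{Tr}(XH_j). \tag{5.1}$$

Here $H_j$ is the compression of $\frac12\sqrt{h+1}\sum_aO_{aj}|f_a\rangle\langle f_a|$ to the span of the leaves. In particular, $\|H_j\|^2\le(h+1)/4$.

**Complete bases close to the standard one**

In this section only, $e_a$ denotes the standard basis of $\mathbb C^q$. Let $q\ge2$, and let $H$ be a principal $q\times q$ submatrix of a Sylvester–Hadamard matrix of order less than $2q$. It is symmetric, has entries $\pm1$, and has operator norm at most $\sqrt{2q}$. Put

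$$U_{at}=e^{i\pi/4}H_{at}/\sqrt{q-1}\quad(a\ne t),\qquad U_{tt}=0 .$$

The columns $u_t$ of $U$ are unit vectors orthogonal to $e_t$, and $U$ has operator norm at most $3$.

For each $t$, rotate the plane spanned by $e_t,u_t$ through the angle $\vartheta=1/20$. Let $v_{ta}$ be the image of $e_a$. For $a\ne t$,

$$v_{ta}=e_a+\overline{U_{at}}\,h_t,\qquad h_t=(\cos\vartheta-1)u_t-\sin\vartheta\,e_t,\qquad|h_t|\le\vartheta .$$

Consequently,

$$|v_{tt}-e_t|\le\vartheta,\qquad|v_{ta}-e_a|\le\vartheta/\sqrt{q-1}\quad(a\ne t). \tag{5.2}$$

For hermitean $Z$ with zero diagonal and $a\neq t$, we have

$$\langle v_{ta}|Z|v_{ta}\rangle=-2\sin\vartheta\,\mathrm{Re}(\overline{U_{at}}Z_{at})-2(1-\cos\vartheta)\,\mathrm{Re}\big(\overline{U_{at}}(ZU)_{at}\big)+\frac{\langle h_t|Z|h_t\rangle}{q-1}.$$

Regard the three terms as arrays indexed by $a\ne t$, and measure their Euclidean norms in units of $\|Z\|/\sqrt{q-1}$.

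- The first has norm $\sqrt2\sin\vartheta$, because $[\mathrm{Re}(e^{-i\pi/4}z)]^2+[\mathrm{Re}(e^{-i\pi/4}\bar z)]^2=|z|^2$.
- The second has norm at most $3\vartheta^2$.
- The third has norm at most $2\vartheta^2$, because the matrix with columns $h_t$ has operator norm at most $2\vartheta$.

Since $\sqrt2\sin\vartheta-5\vartheta^2\ge\vartheta$, it follows that

$$\sum_{t,a}\langle v_{ta}|Z|v_{ta}\rangle^2\ge\frac{\vartheta^2}{q}\|Z\|^2 . \tag{5.3}$$

These $q$ bases and the standard one are therefore complete. For $q=1$ we take $v_{11}=e_1$.

**Combination with mutually unbiased bases**

We now construct $N+1$ bases of $\mathbb C^N$, with weights and a reconstruction, such that

$$\mu:=\sum_{\beta,a}\frac{\|D_{\beta a}\|^2}{Nw_\beta}=O(N^2). \tag{5.4}$$

For bounded $N$, the bases just found suffice. For all large $N$ there is a prime $p\equiv3\pmod4$ with $1\le q:=N-p\le N^{2/3}$. This is a standard result on primes of a fixed progression in short intervals [11].

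Write $\mathbb C^N=\mathbb C^p\oplus\mathbb C^q$, with standard vectors $g_j$ ($j\in\mathbb Z_p$) and $e_a$ ($1\le a\le q$), and accordingly

$$X=\begin{pmatrix}A&B\\B^\dagger&Z\end{pmatrix}.$$

Let $\omega=e^{2\pi i/p}$. The vectors $\chi_{\beta b}=p^{-1/2}\sum_j\omega^{\beta j^2+bj}g_j$, with $1\le\beta,b\le p$, form together with the $g_j$ a complete set of mutually unbiased bases of $\mathbb C^p$ [2]. Partition $\mathbb Z_p$ into sets $G_c$ ($c\in\mathbb Z_q$) of size at most $2p/q$. Put $\phi_{ja}=\omega^{aj}$ for $1\le j\le(p-1)/2$, and $\phi_{ja}=i\omega^{aj}$ for the other $j$. We use the following $1+p+q$ bases.

*(i)* The standard basis, with weight $1/3$.

*(ii)* For each $\beta$, the vectors $(\chi_{\beta a}\pm e_a)/\sqrt2$ for $a\le q$ and $\chi_{\beta b}$ for $b>q$, with weight $1/(3p)$.

*(iii)* For each $t\le q$, the union over $a$ of stars with centre $v_{ta}$ and leaves $\phi_{ja}g_j$, $j\in G_{t+a}$, with weight $1/(3q)$.

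The quantity $\mu$ is the mean square error that results if the numbers $\mathrm{Tr}(XP_{\beta a})$ are observed with independent errors of variance $1/(Nw_\beta)$. For the three types these variances are $3/N$, at most $3$, and $3q/N$. We reconstruct the blocks in turn.

*The block $A$.* All diagonal entries of $X$ are obtained from *(i)*. The number $\langle\chi_{\beta b}|A|\chi_{\beta b}\rangle$ is observed in *(ii)* if $b>q$. Otherwise it is a sum of two observations minus $Z_{bb}$.

By mutual unbiasedness, the off-diagonal part of any hermitean $M$ on $\mathbb C^p$ equals $\sum m_{\beta b}|\chi_{\beta b}\rangle\langle\chi_{\beta b}|$, with real coefficients whose sum of squares is its squared norm. The resulting estimate of $\mathrm{Tr}(AM)$ has variance at most

$$6\sum_{\beta,b}m_{\beta b}^2+\frac3N\sum_{b\le q}\Big(\sum_\beta m_{\beta b}\Big)^2+\frac3N\sum_jM_{jj}^2\le9\|M\|^2 . \tag{5.5}$$

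So $A$ contributes $O(p^2)$ to $\mu$.

*The block $Z$.* The observations belonging to one star add up to $\langle v_{ta}|Z|v_{ta}\rangle+\sum_{j\in G_{t+a}}A_{jj}$. Subtract the contribution of the diagonal of $X$, using *(i)*. We obtain the $q^2$ numbers in (5.3) for the off-diagonal part of $Z$, each with variance $O(1)$. By (5.3), $Z$ contributes $O(q^3)=O(N^2)$.

*The block $B$.* From *(ii)* we obtain $y_{\beta a}=\mathrm{Re}\langle\chi_{\beta a}|B|e_a\rangle$ with variance $O(1)$. From *(iii)*, (5.1) and (5.5) we obtain

$$x_{ja}=\mathrm{Re}\big(\overline{\phi_{ja}}\,(Bv_{ta})_j\big),\qquad t\text{ determined by }j\in G_{t+a},$$

with variance $O(p/q)$. The total variance of these $2pq$ numbers is $O(p^2)$. It remains to check that the map $B\mapsto(x,y)$ has a uniformly bounded left inverse.

Put $z_{ja}=\omega^{-aj}B_{ja}$. Since $-1$ is not a square modulo $p$, Parseval's identity gives

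$$\sum_\beta y_{\beta a}^2=(\mathrm{Re}\,z_{0a})^2+\frac12\sum_{j=1}^{(p-1)/2}|z_{ja}+z_{-j,a}|^2 .$$

Let $x^0$ be defined like $x$, with $e_a$ in place of $v_{ta}$. Its entries are $\mathrm{Re}\,z_{ja}$ for $1\le j\le(p-1)/2$ and $\mathrm{Im}\,z_{ja}$ otherwise. The inequality $\xi^2+\frac12(\xi+\eta)^2\ge\frac14(\xi^2+\eta^2)$ now shows that $|(x^0,y)|\ge\|B\|/2$.

For fixed $j$, at most two values of $a$ have $t=a$. Hence (5.2) gives $|x-x^0|\le2\vartheta\|B\|$, and so $|(x,y)|\ge\frac25\|B\|$. This proves (5.4).

Finally, let $\rho\ge0$ be any operator on $\mathbb C^N$. Rotate the bases and the reconstruction by a Haar random unitary. The mean of $\sum_{\beta,a}\mathrm{Tr}(\rho P_{\beta a})\|D_{\beta a}\|^2/w_\beta$ is $\mu\,\mathrm{Tr}\,\rho$, so some rotation gives at most this value. The Cauchy–Schwarz inequality yields:

**Lemma 3.** *For every $N\ge1$ and every operator $\rho\ge0$ on $\mathbb C^N$, there are $N+1$ bases and a reconstruction with*

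$$\sum_\beta\Big(\sum_a\mathrm{Tr}(\rho P_{\beta a})\|D_{\beta a}\|^2\Big)^{1/2}\le CN\sqrt{\mathrm{Tr}\,\rho}.$$

## 6 Strategies approaching the bounds

**Strategy 1: Tilted observables for a pure state**

Let $\tau=|\psi\rangle\langle\psi|$ and $N=d-1$. In $\psi^\perp$, choose an orthonormal basis $g_1,\dots,g_N$ and complete bases $b^0,\dots,b^N$. We measure the following $d+1$ bases:

- the basis $\{\psi\}\cup b^0$;
- for $j=1,\dots,N$, the image of $\{\psi\}\cup b^j$ under $U_j=\exp\big(i\delta(|g_j\rangle\langle\psi|+|\psi\rangle\langle g_j|)\big)$;
- a star with centre $\psi$ and leaves $g_j$.

We replace the datum for the outcome $U_j\psi$ by

$$y_j=\frac{\langle U_j\psi|X|U_j\psi\rangle-\langle\psi|X|\psi\rangle}{2\delta},$$

and the data of the star by the combinations (5.1). Let $\Phi_\delta$ be the linear map from $X$ to all the data.

As $\delta\to0$, we have $y_j\to\mathrm{Im}\langle g_j|X|\psi\rangle$, and $\Phi_\delta$ converges to a map $\Phi_0$. The latter has a left inverse $\Psi$: read off $\langle\psi|X|\psi\rangle$, reconstruct the block on $\psi^\perp$ from the $b^j$, and take the remaining real and imaginary parts from (5.1) and the $y_j$. For small $\delta$ we use the reconstruction $(\Psi\Phi_\delta)^{-1}\Psi$, which converges to $\Psi$.

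In the state $\tau$, the first observable has a certain outcome. For the $j$-th tilted observable, the variance per copy of $y_j$ is $\sin^2\!\delta\cos^2\!\delta/(4\delta^2)\to1/4$, and the variances of its other data tend to zero. Each combination (5.1) has variance $1/4$.

An off-diagonal entry counts twice in the Hilbert–Schmidt norm. So $c_\beta^2\to1/2$ for each tilted observable, and $c_\beta^2\to N/2$ for the star. With (2.3) and Theorem 1, we find:

**Theorem 4.** *For every pure state $\tau$,*

$$\frac{d^2}2\le E_{d+1}(\tau)\le\frac12\big(d-1+\sqrt{d-1}\big)^2 .$$

The two bounds coincide for $d=2$, and their ratio tends to $1$ as $d\to\infty$.

**Strategy 2: One additional observable for each non-zero eigenvalue**

Let $\tau$ have rank $r\le d/2$, and put $N=d-r$. Take $N+1$ complete bases of the kernel of $\tau$. Extend $r+1$ of them by the bases that Lemma 3 provides on the support of $\tau$, and extend the others by arbitrary bases of the support.

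The outcomes in the kernel have probability zero. Hence the kernel block of $X$ is reconstructed without any contribution to the $c_\beta$. The support block contributes at most $Cr$ to $\sum_\beta c_\beta$. If $r=1$, it contributes nothing, since the outcome is certain.

For each $i\le r$, add two stars with leaves $e_{r+1},\dots,e_d$ and centres $e_i$ and $\sqrt{-1}\,e_i$. Complete them by the other eigenvectors. By (5.1), they give the real and imaginary parts of all $\langle e_j|X|e_i\rangle$ with $j>r$. The corrections $\mathrm{Tr}(XH_j)$ involve only the kernel block and thus cause no error.

Each combination (5.1) has variance $\lambda_i/4$, so each of the two stars has $c_\beta^2=N\lambda_i/2$. All stars together contribute $\sqrt{2N}\,\mathrm{Tr}\sqrt\tau$ to (2.3). The total number of observables is $N+1+2r=d+r+1$.

For comparison, we use the first inequality in (2.5), and Theorem 2 with $k=r-1$ and $R=r$. The result is:

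**Theorem 5.** *If $\tau$ has rank $r\le d/2$, then*

$$E_{d+r}(\tau)\ge\frac{\lambda_r}{5r^2}\,d^2,$$

*whereas, for all $m\ge d+r+1$,*

$$2(d-r)\,r_{\rm eff}\le E_m(\tau)\le\Big(\sqrt{2(d-r)\,r_{\rm eff}}+Cr\Big)^2 .$$

*If $\tau$ is pure, $E_m(\tau)=2(d-1)$ for all $m\ge d+2$.*

Fix the non-zero eigenvalues and let $d\to\infty$. The passage from $d+r$ to $d+r+1$ observables then gains a factor of order $d$. All further observables, and even POVMs on individual copies, gain only a factor $1+o(1)$.

**Strategy 3: Arbitrary spectra**

Let $\tau$ be arbitrary, and choose an integer $0\le r\le d-1$. Apply Lemma 3 to the compression of $\tau$ to the span of $e_{r+1},\dots,e_d$, and extend the bases by $e_1,\dots,e_r$. These $d-r+1$ bases give the lower block of $X$, and one of them gives the first $r$ diagonal entries. Their contribution to (2.3) is at most $Cd\sqrt{T_r}+1$.

We still need the entries $X_{ji}$ with $i\le r$ and $j>i$. Call a family of disjoint index sets $\{i\}\cup G$, each with a distinguished element $i\notin G$, a *configuration*. To a configuration we associate three bases, labelled by $s=0,1,2$. On each index set, take the Fourier basis and multiply its $i$-th coordinate by $\zeta^s$, where $\zeta$ is a primitive third root of unity. Complete by the unused eigenvectors.

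Summing over the basis vectors $f$ belonging to one index set, we have

$$X_{ji}=\frac13\sum_s\sum_f\frac{f_j}{f_i}\,\langle f|X|f\rangle\qquad(j\in G).$$

Indeed, the sum over $s$ retains only the terms $\overline{f_x}X_{xi}f_j$ with $x\neq i$, and the sum over $f$ selects $x=j$. Since $|f_j/f_i|=1$, each of the three bases satisfies

$$c_\beta^2\le\frac29\,\max|G|\sum_{x\text{ used}}\lambda_x . \tag{6.1}$$

For each power of two $h\le r$, let $I_h=\{i:\ h\le i<2h,\ i\le r\}$. We cover the pairs with smaller index in $I_h$ by $2h$ configurations.

- Divide the indices larger than $\max I_h$ into $h$ groups $G_c$, $c\in\mathbb Z_h$, of size at most $2d/h$. For each $t\in\mathbb Z_h$, attach $G_{i+t}$ to $i$.
- For each $t\in\mathbb Z_h$, take the pairs $i<j$ in $I_h$ with $i+j\equiv t\pmod h$. This resembles the matrix unit strategy of [1].

Only indices $x\ge h$ occur. By (6.1), these $6h$ bases contribute at most $4\sqrt{d\,h\,T_{h-1}}$ to (2.3).

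Let $h$ and $h'$ run over the powers of two up to $d$. Since $T_{h-1}\le\sum_{h'\ge h}h'\lambda_{h'}$, the usual dyadic summation gives

$$\sum_h\sqrt{h\,T_{h-1}}\le\sum_{h'}\sum_{h\le h'}\sqrt{hh'\lambda_{h'}}\le4\sum_{h'}h'\sqrt{\lambda_{h'}}\le8\,\mathrm{Tr}\sqrt\tau .$$

We have used at most $d-r+1+12r$ bases, and therefore

$$\sqrt{E_{d+1+11r}(\tau)}\le Cd\sqrt{T_r}+1+32\sqrt{d\,r_{\rm eff}} . \tag{6.2}$$

Given $k$, we take $r=\min(\lfloor k/11\rfloor,d-1)$ and note that $d^2T_{d-1}=d^2\lambda_d\le r_{\rm eff}$. This gives the upper bound in (1.2).

For the lower bound, suppose first that $2k+1\le d-1$. Theorem 2 with $R=2k+1$ gives $d^2T_{2k}\le20E_{d+1+k}$, and (2.5) gives $d\,r_{\rm eff}\le4E_{d+1+k}$. In the remaining case $d^2T_{2k}\le r_{\rm eff}$, and (2.5) alone suffices. This completes the proof of:

**Theorem 6.** *There is a universal constant $C$ such that, for every $d\ge2$, every state $\tau$ and every integer $k\ge0$,*

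$$\frac1{24}\big(d\,r_{\rm eff}+d^2\,T_{2k}\big)\le E_{d+1+k}(\tau)\le C\big(d\,r_{\rm eff}+d^2\,T_{\lfloor k/11\rfloor}\big).$$

**Comparison for different states**

By Theorem 6, the value (1.1) exceeds the optimum by a factor of order $d/r_{\rm eff}$. The tail of the spectrum decides how many observables are needed to realize this gain.

For the invertible state $\tau=(1-1/d)|\psi\rangle\langle\psi|+\mathbf 1/d^2$, we have $r_{\rm eff}\le4$ and $T_1\le1/d$. Hence $E_{d+12}=O(d)$, although $E_{d+1}\ge d^2/2$.

For $\lambda_i\propto e^{-bi}$ with fixed $b>0$, of the order of $\log d$ additional observables are necessary and sufficient for an error of order $d$.

For $\lambda_i\propto i^{-\alpha}$ with fixed $\alpha>2$, the error $E_{d+1+k}$ is of order $d+d^2(k+1)^{1-\alpha}$. The required number of additional observables is then of order $d^{1/(\alpha-1)}$.

**Remarks on generalized measurements and on scope**

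The obstruction in Theorem 1 is specific to von Neumann measurements. At a pure state, a POVM with only $d^2$ outcomes can approach the optimum $2(d-1)$.

To see this, let $N=d-1$, and let $O$ be a real orthogonal matrix of order $2N+1$ with constant zeroth column. Take the $2d-1$ rank-one effects with vectors

$$O_{a0}\,\psi+\sqrt{(1-\eta)/2}\,\sum_{j=1}^N(O_{aj}+iO_{a,N+j})\,g_j ,$$

a damped version of the measurement of [7]. Add $\eta$ times an informationally complete POVM on $\psi^\perp$ with $(d-1)^2$ outcomes. As in Strategy 2, the diagonal blocks are obtained without error. The coefficients $O_{aj}/(\sqrt{2(1-\eta)}\,O_{a0})$, $1\le j\le2N$, give the remaining real and imaginary parts, each with variance $1/(2(1-\eta))$. The total error is $2(d-1)/(1-\eta)$, for arbitrarily small $\eta>0$.

Our upper bounds use observables and weights that depend on $\tau$. In an experiment they would be chosen from a preliminary estimate, as in [1, 5], and $m$ counts the observables of the main stage. At exactly singular states, or for moderate $n$ near them, biased estimators that exploit positivity are not covered by the lower bounds. We have not determined the best constants in Theorem 6, and we leave open the corresponding problem for the uncertainty volume of [1].
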